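# On the Exact Convergence Exponent of Softmax Gradient Play in Markov Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many iterations independent softmax policy gradient (gradient play) needs, as $\epsilon\to0$, to reach an $\epsilon$-Nash equilibrium of a Markov potential game. The known bound, $O(\epsilon^{-2})$, requires the stationary policies to be isolated. First, we drop this requirement and show that, with exact gradients and at most $K$ actions per agent, $\epsilon^{-(K-1)-o(1)}$ iterations suffice from every initialization. The proof aligns the gradient with the diverging logits, which limits how fast the coefficient of a non-uniform Łojasiewicz inequality can vanish. Second, we show that the exponent $K-1$ cannot be lowered, even for identical-interest games started from the uniform policy. For $K\ge5$, three agents can already need $\Omega(\epsilon^{-(K-5/2)})$ iterations. Finally, we show that $O(1/\epsilon)$ iterations suffice when all equilibria are quasi-strict. Constants depend on the game, the step size and the initialization.

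## 1 Introduction

In *gradient play*, every agent runs policy gradient on its own value and ignores that the others are learning. Markov potential games, which include all fully cooperative games, are the standard setting for its analysis. This paper studies the basic version of the method: tabular softmax policies, exact gradients, a constant step size and no regularization.

With one agent the rate is known. Agarwal et al. (2021) proved asymptotic optimality. Mei et al. (2020) proved a $\Theta(1/t)$ rate, using a non-uniform Łojasiewicz inequality whose coefficient, the probability of an optimal action, stays bounded away from zero. The hidden constant can be exponentially large (Li et al., 2023), but the exponent of $t$ does not depend on the problem.

With several agents, projected gradient play finds an $\epsilon$-Nash equilibrium in $O(\epsilon^{-2})$ iterations (Leonardos et al., 2022; Zhang et al., 2024). Natural gradient play was analyzed by Fox et al. (2022) and Sun et al. (2023). The closest work is that of Zhang et al. (2022). They bound the iteration complexity of softmax gradient play by $O(c^{-2}\epsilon^{-2})$, where $c$ is the infimum of a Łojasiewicz coefficient along the trajectory. Both their convergence theorem and the positivity of $c$ rest on the assumption that stationary policies are isolated, and they pose the removal of this assumption as an open question. The assumption already fails in a one-state game if, at some pure profile, one agent is indifferent between two actions.

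We answer three questions. *(i)* What rate holds without the assumption? *(ii)* Does the exponent $2$ survive? *(iii)* When is the single-agent rate recovered?

*First*, we prove that the Nash gap is at most $t^{-1/(K-1)+o(1)}$ at all but a vanishing fraction of iterations, and at the iterate with the smallest gradient norm so far. The analysis has two parts. The logits either converge or grow like $w\log t$, with increments close to $w/t$ at most times. It follows that an action with positive advantage has probability at least $t^{-(K-2)/(K-1)-o(1)}$ at those times.

*Second*, we give matching lower bounds. The worst-case exponent of $1/\epsilon$ is therefore exactly $K-1$, and the $O(\epsilon^{-2})$ guarantee fails in general once $K\ge4$. One example with three agents and at most five actions each needs $\Omega(\epsilon^{-7/2})$ iterations.

*Third*, we show that such slow convergence requires ties at equilibrium. Without them, the complexity improves from $O(\epsilon^{-2})$ to $O(1/\epsilon)$.

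Our analysis of the logits draws on earlier ideas. Growth of the form $w\log t$ is known for logistic regression (Soudry et al., 2018). Monotone normalized margins and gradient alignment are known for homogeneous networks (Lyu and Li, 2020; Ji and Telgarsky, 2020). We use the finite-length argument of Łojasiewicz in its discrete form (Absil et al., 2005), and control functions with finitely many possible exponents in the manner of Kurdyka et al. (2000). For gradient flows, recent work establishes directional convergence at infinity (Do et al., 2026) and non-oscillation (arXiv:2612.33902). We need discrete-time statements with rates, and prove them directly.

Section 2 fixes the setting, Section 3 gives the upper bound, and Section 4 examines its tightness. Proofs are in the appendix.

## 2 Notations and Settings

A finite Markov game has finitely many agents $i$, finitely many states $s$, finite action sets $\mathcal A_i$, a discount factor $\gamma\in[0,1)$ and an initial state distribution. Let $K=\max_i|\mathcal A_i|\ge2$. A *block* is a pair $b=(i,s)$. A policy $\pi$ assigns to each block a distribution $\pi(\cdot|b)$ on $\mathcal A_i$, and the agents act independently. The set $\Pi$ of policies is a product of simplices.

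Let $J_i(\pi)$ be the discounted value of agent $i$, and let $d^\pi$ be the normalized discounted state distribution. For $b=(i,s)$, let $A^\pi(b,a)$ be the advantage of action $a$ for agent $i$ in state $s$, averaged over the actions of the other agents.

**Assumption 1 (Potential).** There is $\Phi:\Pi\to\mathbb R$ such that $J_i(\pi_i',\pi_{-i})-J_i(\pi)=\Phi(\pi_i',\pi_{-i})-\Phi(\pi)$ for all $i,\pi,\pi_i'$.

**Assumption 2 (Sufficient exploration).** $M:=\sup_{\pi}\max_s 1/d^\pi(s)<\infty$.

Both assumptions are made throughout, and both are required by Zhang et al. (2022). Each $J_i$ is a rational function with no pole on $\Pi$. Changing one agent's policy at a time writes $\Phi$, up to a constant, as a sum of differences of the $J_i$. Hence $\Phi$ is real analytic on a neighborhood of $\Pi$.

**Nash gap.** Define
$$\mathrm{Gap}(\pi)=\max_i\max_{\pi_i'}\,[J_i(\pi_i',\pi_{-i})-J_i(\pi)].$$
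This function is continuous, and its zeros are the Nash equilibria.

**Softmax policies.** Let $\pi_\theta(a|b)\propto\exp\theta(b,a)$ and $F(\theta)=\Phi(\pi_\theta)$. The policy gradient theorem (see Zhang et al., 2022, Eq. (4)) gives, for $b=(i,s)$,
$$\frac{\partial F(\theta)}{\partial\theta(b,a)}=\frac{\partial J_i(\pi_\theta)}{\partial\theta(b,a)}=\frac{d^{\pi_\theta}(s)}{1-\gamma}\,\pi_\theta(a|b)\,A^{\pi_\theta}(b,a).\tag{1}$$
Let $\Theta$ be the space of vectors that sum to zero in every block. Then $\nabla F(\theta)\in\Theta$. Norms are Euclidean unless marked otherwise, and $P_L$ is the orthogonal projection onto a subspace $L$.

## 3 Softmax Gradient Play

### 3.1 The Update

By (1), simultaneous policy gradient is gradient ascent on $F$.

**Update 1 (Gradient play).** $\theta_{t+1}=\theta_t+\eta\nabla F(\theta_t)$, with $\eta>0$.

Write $\pi_t=\pi_{\theta_t}$ and $T_\epsilon=\min\{t\ge1:\mathrm{Gap}(\pi_t)\le\epsilon\}$. Adding a constant to a block of $\theta_0$ changes no policy. In this section we therefore take $\theta_0\in\Theta$, so that every $\theta_t\in\Theta$.

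**Lemma 1 (Smoothness).** There is a constant $C$ such that, for all $\theta$ and $x$,
$$\|\nabla^2F(\theta)x\|\le C\sum_{b}\sum_{a,a'}e^{-|\theta(b,a)-\theta(b,a')|}\,|x(b,a)-x(b,a')|.$$
In particular, $\beta:=\sup_\theta\|\nabla^2F(\theta)\|$ and $\sup_\theta\|\nabla^2F(\theta)\theta\|$ are finite.

If $\eta\beta<2$, then $F(\theta_t)$ increases to a limit $F_\infty$. The next inequality relates the gradient to the Nash gap. It is a variant of Lemma 8 of Mei et al. (2020) and Lemma 1 of Zhang et al. (2022).

**Lemma 2 (Non-uniform Łojasiewicz).** Let $c(\theta)$ be the smallest probability $\pi_\theta(a|b)$ among pairs with $\partial F(\theta)/\partial\theta(b,a)>0$, and let $c(\theta)=1$ if there is no such pair. Then
$$\|\nabla F(\theta)\|\ge \frac{c(\theta)}{M}\,\mathrm{Gap}(\pi_\theta).$$

With several agents, the probability of a best response can tend to zero, as it does in Section 4. Our task is to bound how fast $c(\theta_t)$ can decay.

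### 3.2 Convergence Rates

#### 3.2.1 The Potential and the Logits

On $U=\{\theta\in\Theta:F(\theta)<F_\infty\}$, define $g=-\log(F_\infty-F)$. Wherever its gradient is moderate, $g$ behaves like one of finitely many linear functions.

**Lemma 3 (Finitely many slopes).** There are constants $C,R_0\ge1$ and a finite family $\mathcal F$ of pairs $(L,v)$, each consisting of a subspace $L\subseteq\Theta$ and a vector $v\in L$, such that the following holds for every $\theta\in U$ and $p=\nabla g(\theta)$.

1. $|\langle p,\theta\rangle-g(\theta)|\le C(1+\|p\|)$.
2. For every $R\ge\max\{R_0,\log(1+\|p\|)\}$, some $(L,v)\in\mathcal F$ satisfies
$$\mathrm{dist}(\theta,L)\le CR,\qquad |g(\theta)-\langle v,\theta\rangle|\le CR,\qquad\|P_Lp-v\|\le Ce^{-R}.\tag{2}$$

As a consequence, the potential satisfies a uniform inequality near its limiting value.

**Lemma 4 (Uniform Łojasiewicz).** There is $c>0$ such that $\|\nabla F(\theta)\|\ge c\,(F_\infty-F(\theta))$ whenever $0<F_\infty-F(\theta)\le c$.

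Lemmas 1, 3 and 4 determine the leading behavior of every trajectory.

**Theorem 1 (Alignment).** Let $\eta\beta<2$. For every $\theta_0\in\Theta$, one of the following holds.

**(a)** $\sum_t\|\nabla F(\theta_t)\|<\infty$, and so $\theta_t$ converges.

**(b)** There is a nonzero $w\in\Theta$ such that $\theta_t/\log t\to w$, $\;t(F_\infty-F(\theta_t))\to\|w\|^2/\eta$, and
$$\eta\nabla F(\theta_t)=\frac{1+o(1)}{t}\,(w+e_t).$$
Here $o(1)$ is a scalar, $\sum_{t\ge1}\|e_t\|^2/t<\infty$, and $|\langle e_t,w\rangle|=o(1+\|e_t\|^2)$.

Define the set of *exceptional times* by
$$\mathcal E=\begin{cases}\{t\ge1:\|\nabla F(\theta_t)\|>1/t\}&\text{in case (a)},\\ \{t\ge1:\|e_t\|>w_{\min}/2\}&\text{in case (b)},\end{cases}$$
where $w_{\min}$ is the smallest nonzero value of $|w(b,a)|$. In both cases $\sum_{t\in\mathcal E}1/t<\infty$, so $\mathcal E$ has density zero. Outside $\mathcal E$ we have $\|\nabla F(\theta_t)\|=O(1/t)$.

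#### 3.2.2 The Nash Gap

The exponent comes from a budget within each block. The logits sum to zero, so the largest one can rise only as others fall. A falling logit trails the largest by at most about $\log t$, since its gradient is proportional to its probability. An action with positive advantage is not falling. This leaves at most $K-2$ actions to lift the largest logit above it.

**Lemma 5 (Improving actions are not too rare).** Let $\eta\beta<2$. As $t\to\infty$ outside $\mathcal E$,
$$c(\theta_t)\ge t^{-\frac{K-2}{K-1}-o(1)}.$$

Combining Lemmas 2 and 5 gives our main upper bound.

**Theorem 2 (Arbitrary initialization).** Use Update 1 with $\eta\beta<2$ and any $\theta_0$. Then
$$\mathrm{Gap}(\pi_t)\le t^{-\frac1{K-1}+o(1)}\qquad\text{for }t\notin\mathcal E.$$
If $\hat t_T$ minimizes $\|\nabla F(\theta_t)\|$ over $1\le t\le T$, then as $T\to\infty$ through all integers,
$$\mathrm{Gap}(\pi_{\hat t_T})\le T^{-\frac1{K-1}+o(1)}.$$
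In particular, $T_\epsilon\le\epsilon^{-(K-1)-o(1)}$ as $\epsilon\to0$.

**Remark 1.** We prove no rate at the times in $\mathcal E$, although the gap tends to zero there too. Indeed, for each $t$ there is a later $t'\notin\mathcal E$ with $t'/t\to1$. Theorem 1 and Cauchy–Schwarz then give $\|\theta_{t'}-\theta_t\|\to0$.

**Remark 2.** Theorem 1 and Lemma 5 use only the analyticity of $\Phi$ near $\Pi$. For any such objective, the same rate therefore holds for the Karush–Kuhn–Tucker residual $\max_{b,a}\pi_\theta(a|b)^{-1}\,\partial F/\partial\theta(b,a)$.

## 4 Is the Exponent $K-1$ Necessary?

### 4.1 Lower Bounds

We construct a one-state game with $\gamma=0$ and a common reward. Fix integers $K\ge3$, $N\ge2$ and $1\le k\le K-2$, and a set $I\subseteq\{1,\dots,N\}$. Agent $0$ has $K$ actions, agent $1$ has $k+2$ actions, and agents $2,\dots,N$ have two each. With $\iota_i=\mathbf 1\{a_i=2\}$, the reward is
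$$r(a)=-\mathbf 1\{a_0\ge3\}-\mathbf 1\{a_1\ge3\}-\frac{1+\iota_0}{2}\prod_{i=1}^N\iota_i+\delta\,\iota_0\prod_{i\in I}\iota_i.\tag{3}$$

Agents $1,\dots,N$ abandon action $2$ slowly, because it is penalized only when they all choose it. The last term then makes action $2$ the best response of agent $0$. By that time agent $0$ plays it too rarely to recover. Set
$$\Lambda=2N+k(2N-1),\qquad \alpha_1=\frac{2+k(2N-1)}{\Lambda},\qquad \alpha_2=\dots=\alpha_N=\frac2\Lambda,\qquad\alpha=\sum_{i\in I}\alpha_i.$$

**Theorem 3 (Lower bound).** Suppose $\frac1{K-1}<\alpha<1$. There is $\delta>0$, depending only on $K,N,k,I$, with the following property. Take any $\eta\in(0,1]$ and any $\theta_0$ with $\|\theta_0\|_\infty\le1$ and $\theta_0(i,1)\ge\theta_0(i,2)$ for all $i$. Then, for some $c>0$, Update 1 on game (3) satisfies
$$\mathrm{Gap}(\pi_t)\ge c\,t^{-\alpha}\qquad\text{for all }t\ge1.$$

The admissible initializations include the uniform policy and a nonempty open set.

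**Corollary 1 (Exact exponent).** Start from the uniform policy with any $\eta\in(0,1]$.

1. For every $K\ge2$ and $\varsigma>0$, some identical-interest game with at most $K$ actions per agent has $T_\epsilon=\Omega(\epsilon^{-(K-1-\varsigma)})$.
2. For every $K\ge5$, some such game with three agents has $T_\epsilon=\Omega(\epsilon^{-(K-5/2)})$.

Together with Theorem 2, this gives
$$\sup\ \limsup_{\epsilon\to0}\frac{\log T_\epsilon}{\log(1/\epsilon)}=K-1,$$
where the supremum is over games with at most $K$ actions per agent, initializations, and step sizes with $\eta\beta<2$. The example in the introduction has $K=5$, $N=2$, $k=1$ and $I=\{2\}$, so $\alpha=2/7$.

**Remark 3.** With log-barrier regularization, $O(\epsilon^{-2})$ iterations suffice without isolated stationary policies (Zhang et al., 2022, Theorem 6). For $K\ge4$, regularization thus improves the exponent of $1/\epsilon$ on a fixed game. Rescaling (3) to have rewards in $[0,1]$ only rescales $\eta$.

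### 4.2 Games Without Ties

A Nash equilibrium is *quasi-strict* if every action of probability zero has strictly negative advantage.

**Proposition 1.** If all Nash equilibria are quasi-strict, the three bounds of Theorem 2 improve to $O(1/t)$, $O(1/T)$ and $O(1/\epsilon)$.

## 5 Conclusions and Future Work

The worst-case exponent in the iteration complexity of softmax gradient play is $K-1$. The potential approaches its limit at rate $O(1/t)$, as with one agent, but the Nash gap can be polynomially slower because best responses lose probability. Our constants and $o(1)$ terms are not explicit. Open questions include whether the exceptional set is always finite, what the exponent is for two agents, and whether the same rate holds with sampled gradients.

## A Proofs

Appendices A.1–A.3 cover Section 3, and Appendix A.4 covers Section 4. Positive constants $c,C$ may change from line to line. We write $\Delta x_t=x_{t+1}-x_t$, and $x\asymp y$ means $cy\le x\le Cy$.

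### A.1 Preliminaries

**Proof of Lemma 1.** The gradient $\nabla F(\theta)$ is a function of $\pi_\theta$ that is analytic near the compact set $\Pi$, and hence Lipschitz. The derivative of $\pi_\theta(a|b)$ in direction $x$ is
$$\sum_{a'}\pi_\theta(a|b)\pi_\theta(a'|b)\,\big(x(b,a)-x(b,a')\big).$$
The product of two probabilities is at most the ratio of the smaller to the larger, which here is $e^{-|\theta(b,a)-\theta(b,a')|}$. The last two claims follow from $e^{-y}\le1$ and $ye^{-y}\le1$ for $y\ge0$. ∎

**Proof of Lemma 2.** Let $\pi=\pi_\theta$ and $\pi'=(\pi_i',\pi_{-i})$. The performance difference lemma (Kakade and Langford, 2002) states that
$$J_i(\pi')-J_i(\pi)=\frac1{1-\gamma}\sum_s d^{\pi'}(s)\sum_a\pi'(a|(i,s))\,A^\pi((i,s),a).$$
So $\mathrm{Gap}(\pi)\le\max_{b,a}A^\pi(b,a)/(1-\gamma)$. If this maximum is not positive, the gap is zero. Otherwise, by (1), the partial derivative at a maximizing pair is positive and at least $c(\theta)\,\mathrm{Gap}(\pi)/M$. ∎

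For Lemma 3 we use Hironaka's theorem in the form stated by Atiyah (1970).

**Resolution theorem.** Let $H\not\equiv0$ be real analytic near a point of $\mathbb R^m$. There are an open neighborhood $O$ of that point, a real analytic manifold $\tilde O$, and a proper analytic map $\varphi:\tilde O\to O$ that is an isomorphism over $O\setminus H^{-1}(0)$. Every point of $\tilde O$ is the center of analytic coordinates $y_1,\dots,y_m$ in which $H\circ\varphi$ is a monomial times a nonvanishing analytic function.

**Proof of Lemma 3.** Assume $U\ne\emptyset$. On a connected neighborhood of $\Pi$ in its affine hull, the analytic function
$$H(\pi)=(F_\infty-\Phi(\pi))\prod_{b,a}\pi(a|b)$$
is not identically zero. Apply the resolution theorem at every point of $\Pi$. Analytic germs factor uniquely, so in each chart every factor of $H\circ\varphi$ is itself a monomial times a nonvanishing analytic function.

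By compactness of $\Pi$ and properness, the images of finitely many charts cover $\Pi\setminus H^{-1}(0)$. We may take each chart to be $(-1,1)^m$, with the nonvanishing factors analytic and nonzero on a neighborhood of its closure.

Let $\theta\in U$ and write $\pi_\theta=\varphi(y)$ in one of these charts. Let $j$ range over the coordinates that occur in at least one monomial. For these, $y_j\neq0$; put $\ell_j=-\log|y_j|\ge0$. Since $\theta=P_\Theta\log\pi_\theta$, taking logarithms gives
$$\theta=\sum_j\ell_j\mu_j+r_1(y),\qquad g(\theta)=\sum_j\ell_j\nu_j+r_2(y).\tag{4}$$
The vectors $\mu_j\in\Theta$ and numbers $\nu_j$ depend only on the chart. The functions $r_1,r_2$ are bounded and have bounded derivatives.

The identities (4) hold on a neighborhood of $y$. Applying $-y_j\,\partial/\partial y_j$ to the second one and using the chain rule gives $\langle p,\mu_j-y_j\partial_jr_1\rangle=\nu_j-y_j\partial_jr_2$. Hence
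$$|\langle p,\mu_j\rangle-\nu_j|\le Ce^{-\ell_j}(1+\|p\|).\tag{5}$$
Part 1 follows from (4), (5) and $\ell_je^{-\ell_j}\le1$.

For part 2, let $J=\{j:\ell_j\ge2R\}$ and $L=\mathrm{span}\{\mu_j:j\in J\}$. By (5), $p$ solves the linear system
$$\langle x,\mu_j\rangle=\nu_j\qquad(j\in J)$$
with residual at most $Ce^{-R}$. Only finitely many systems occur, and an inconsistent system has residual bounded away from zero. So this system is consistent if $R_0$ is large enough.

Let $v$ be its unique solution in $L$. The map $x\mapsto(\langle x,\mu_j\rangle)_{j\in J}$ is injective on $L$, so $\|P_Lp-v\|\le Ce^{-R}$. The other two bounds in (2) follow from (4), because $\ell_j<2R$ for $j\notin J$. Finally, there are finitely many charts and sets $J$, and hence finitely many pairs $(L,v)$. ∎

Let $V$ be the finite set of vectors $v$ that occur in $\mathcal F$.

**Proof of Lemma 4.** Fix $R\ge R_0$ such that $Ce^{-R}\le\|v\|/2$ for every nonzero $v\in V$. Suppose $g(\theta)>CR$ and $\|p\|\le1$. The vector $v$ in (2) is then nonzero, so $\|p\|\ge\|v\|/2$. Thus $p=\nabla F/(F_\infty-F)$ is bounded away from zero whenever $g(\theta)>CR$. ∎

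### A.2 Proof of Theorem 1

Suppose (a) fails. Then no iterate is stationary, and $h_t=F_\infty-F(\theta_t)$ is positive and decreases to zero. Put
$$g_t=g(\theta_t),\qquad p_t=\nabla g(\theta_t),\qquad\omega_t=\eta h_t,\qquad\sigma_t=1+\sum_{s<t}\omega_s,\qquad\kappa=1-\eta\beta/2>0.$$
We have $\Delta\theta_t=\omega_tp_t$, $\omega_t\to0$ and $g_t\to\infty$.

By Taylor's theorem, there is a point $\xi_t$ between $\theta_t$ and $\theta_{t+1}$ such that, with $S_t=\frac\eta2\nabla^2F(\xi_t)$,
$$\Delta g_t\ge\frac{h_t-h_{t+1}}{h_t}=\omega_t\langle(\mathrm{Id}+S_t)p_t,p_t\rangle\ge\kappa\,\omega_t\|p_t\|^2.\tag{6}$$
Here $\|S_t\|\le1-\kappa$. The steps $\Delta\theta_t$ are bounded, so Lemma 1 also gives $\|S_t\theta_t\|\le C$.

**Step 1: $g_t\asymp\|\theta_t\|\asymp\sigma_t\to\infty$.** Taking $R=R_0+\log(1+\|p_t\|)$ in (2) gives a constant $C_1\ge1$ with
$$g_t\le C_1\big(1+\|\theta_t\|+\log(1+\|p_t\|)\big).$$
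Let $\nu=1/(2C_1)$. If $g_t\ge2C_1(1+\|\theta_t\|)$, then $\log(1+\|p_t\|)\ge\nu g_t\ge1$, and so $\|p_t\|\ge h_t^{-\nu}/2$. For such $t$, concavity and (6) give
$$h_t^\nu-h_{t+1}^\nu\ge\nu h_t^{\nu-1}(h_t-h_{t+1})\ge\frac{\kappa\nu}{2}\|\Delta\theta_t\|.\tag{7}$$

Suppose $g_t\ge2C_1(2+\|\theta_t\|)$ at a time when $h_t^\nu\le\kappa\nu/2$. By induction, all later iterates stay within distance $1$ of $\theta_t$ and satisfy (7). The trajectory then has finite length, which we excluded. Hence $g_t<2C_1(2+\|\theta_t\|)$ for all large $t$.

Cauchy–Schwarz and (6) give
$$\|\theta_t-\theta_0\|^2\le\sigma_t(g_t-g_0)/\kappa.$$
Since $g_t\to\infty$, the last two bounds imply $g_t\le C\sigma_t$ and $\|\theta_t\|\le C\sigma_t$ for large $t$. In particular, $\sigma_t\to\infty$. Lemma 4 and (6) give $\Delta g_t\ge c\,\omega_t$ for large $t$. So $g_t\ge c\sigma_t$, and therefore $\|\theta_t\|\ge c\sigma_t$.

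**Step 2: an almost monotone quantity.** Put
$$u_t=\frac{\theta_t}{\sigma_t},\qquad z_t=p_t-u_t,\qquad\lambda_t=\frac{\omega_t}{\sigma_{t+1}},\qquad\mathcal L_t=\frac{g_t}{\sigma_t}-\frac{\|u_t\|^2}{2}.$$
By Step 1, $u_t$ and $\mathcal L_t$ are bounded. We have $\Delta u_t=\lambda_tz_t$ and $\lambda_t\to0$. Since $1-\lambda_t=\sigma_t/\sigma_{t+1}$, we also have $\sum\lambda_t=\infty$ and $\sum\lambda_t/\sigma_t<\infty$.

Use (6) and the identity $\|p_t\|^2-\langle u_t,z_t\rangle=\|z_t\|^2+\langle u_t,p_t\rangle$ to get
$$\Delta\mathcal L_t\ge\lambda_t\Big[\Big(1-\frac{\lambda_t}2\Big)\|z_t\|^2+\langle S_tp_t,p_t\rangle+\frac{\langle p_t,\theta_t\rangle-g_t}{\sigma_t}\Big].$$
By part 1 of Lemma 3, the last term is at least $-C(1+\|z_t\|)/\sigma_t$. Since $\|S_tu_t\|\le C/\sigma_t$,
$$\langle S_tp_t,p_t\rangle\ge-(1-\kappa)\|z_t\|^2-C(1+\|z_t\|)/\sigma_t.$$
For large $t$ it follows that $\Delta\mathcal L_t\ge\lambda_t(\frac\kappa2\|z_t\|^2-C/\sigma_t)$. Hence $\mathcal L_t$ converges and
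$$\sum_t\lambda_t\|z_t\|^2<\infty.\tag{8}$$
In particular, $\Delta u_t\to0$, and $z_t\to0$ along some infinite set of times $\mathcal N$.

**Step 3: $u_t$ converges to a nonzero $v\in V$, and $g_t/\sigma_t\to\|v\|^2$.** We first claim that
$$\|z_t\|\ge\mathrm{dist}(u_t,V)-o(1).$$
If $\log(1+\|p_t\|)>\sqrt{\sigma_t}$, this holds because $u_t$ is bounded. Otherwise, apply (2) with $R=\sqrt{\sigma_t}$. For the resulting pair $(L,v')$,
$$\|z_t\|\ge\|P_Lz_t\|\ge\|v'-u_t\|-Ce^{-R}-CR/\sigma_t,$$
which proves the claim.

Fix $\rho>0$ smaller than a third of the distance between any two distinct points of $V$. Call $t$ *far* if $\mathrm{dist}(u_t,V)\ge\rho$. Large far times have $\|z_t\|\ge\rho/2$. By (8), the sums of $\lambda_t$ and of $\|\Delta u_t\|$ over far times are both finite. So infinitely many times are not far.

Choose such a time, with $\|u_t-v\|<\rho$ for some $v\in V$. Choose it so late that from then on every step is shorter than $\rho/2$ and the far steps have total length below $\rho/2$. Within distance $2\rho$ of $v$, an iterate that is not far lies within $\rho$ of $v$. By induction, all later iterates stay within $2\rho$ of $v$. As $\rho$ is arbitrarily small, $u_t$ converges to some $v\in V$, and $v\neq0$ by Step 1.

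Since $\mathcal L_t$ converges, so does $g_t/\sigma_t$. Along $\mathcal N$ we have $p_t\to v$, so part 1 of Lemma 3 identifies the limit as $\|v\|^2$.

**Step 4: exponentially small errors along $v$.** Let $q_t=p_t-v$. We show that, for some $\rho>0$ and all large $t$,
$$|\langle q_t,v\rangle|\le Ce^{-\rho\sigma_t}(1+\|q_t\|^2),\qquad\|S_tv\|\le Ce^{-\rho\sigma_t}.\tag{9}$$
The second bound holds for small $\rho$ by Lemma 1, because $\xi_t/\sigma_t\to v$ and only pairs with $v(b,a)\ne v(b,a')$ contribute.

For the first, let $R=\rho\sigma_t$. If $1+\|p_t\|>e^R$, then $1+\|q_t\|\ge ce^R$ and the bound is immediate. Otherwise, (2) and Step 3 give a pair $(L,v')$ with
$$\mathrm{dist}(v,L)\le C\rho+o(1),\qquad\big|\|v\|^2-\langle v',v\rangle\big|\le C\rho+o(1).$$
Both left sides take only finitely many values. For small $\rho$ and large $t$, both are therefore zero. Then $\langle q_t,v\rangle=\langle P_Lp_t-v',v\rangle=O(e^{-R})$, which proves (9).

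**Step 5: a second almost monotone quantity.** Let $\psi_t=g_t-\langle v,\theta_t\rangle$. By (6) and (9), for large $t$,
$$\begin{aligned}\Delta\psi_t&\ge\omega_t\big[\|q_t\|^2+\langle S_tq_t,q_t\rangle+\langle q_t,v\rangle+\langle S_tv,2q_t+v\rangle\big]\\&\ge\omega_t\Big[\frac\kappa2\|q_t\|^2-Ce^{-\rho\sigma_t}\Big].\end{aligned}\tag{10}$$
The sum $\sum\omega_te^{-\rho\sigma_t}$ is finite, since $\omega_t=\Delta\sigma_t$ is bounded.

Next, $\psi_t$ is bounded along $\mathcal N$. To see this, apply (2) at $t\in\mathcal N$ with a large fixed $R$, obtaining $(L,v')$. Since $\mathrm{dist}(u_t,L)\le CR/\sigma_t$ and $\mathcal F$ is finite, $v\in L$ for large $t$. Then $\|v'-v\|\le Ce^{-R}+\|q_t\|$. For $R$ and $t$ large, this forces $v'=v$, so $|\psi_t|\le CR$.

Together with (10), this shows that $\psi_t$ converges and
$$\sum_t\omega_t\|q_t\|^2<\infty.\tag{11}$$

**Step 6: conversion to iteration counts.** The increments of $\langle v,\theta_t\rangle-\|v\|^2\sigma_t$ are $\omega_t\langle q_t,v\rangle$, which are summable by (9) and (11). Since $\psi_t$ converges, so does $g_t-\|v\|^2\sigma_t$. Equivalently, $\omega_te^{\|v\|^2\sigma_t}\to c_\infty$ for some $c_\infty\in(0,\infty)$.

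As $\omega_t\to0$, the increments of $e^{\|v\|^2\sigma_t}$ tend to $\|v\|^2c_\infty$. Therefore
$$\|v\|^2\sigma_t=\log t+O(1),\qquad t\,\omega_t\|v\|^2\to1.$$
Set $w=v/\|v\|^2$ and $e_t=q_t/\|v\|^2$. All claims in (b) now follow from $u_t\to v$, $\;h_t=\omega_t/\eta$, $\;\eta\nabla F(\theta_t)=\omega_t(v+q_t)$, (9) and (11). ∎

### A.3 Proofs for the Nash Gap

**Proof of Lemma 5.** In case (a), all probabilities are bounded away from zero. Consider case (b). Fix a block with $K'\le K$ actions, omit it from the notation, and let $\bar w=\max_aw(a)$. Then
$$\pi_t(a)=t^{-(\bar w-w(a))+o(1)}.\tag{12}$$
For large $t\notin\mathcal E$ and $w(a)\neq0$, the partial derivative $\partial F(\theta_t)/\partial\theta(a)$ has the sign of $w(a)$ and magnitude at least $c/t$.

We claim that $w(a)\ge\bar w-1$ for every $a$. This is clear if $w$ vanishes on the block. Otherwise, its entries sum to zero, so a smallest entry $w(a)$ is negative. By (1), $c/t\le|\partial F(\theta_t)/\partial\theta(a)|\le C\pi_t(a)$ for large $t\notin\mathcal E$. The claim follows from (12).

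Now suppose $a$ has a positive partial derivative at a large $t\notin\mathcal E$. Then $w(a)\ge0$. If $w(a)=\bar w$, then $\pi_t(a)=t^{-o(1)}$. If not, sum $w$ over a maximizing action, the action $a$, and the other $K'-2$ actions:
$$0\ge\bar w+w(a)+(K'-2)(\bar w-1)\ge(K'-1)\bar w-(K'-2).$$
So $\bar w-w(a)\le\bar w\le\frac{K'-2}{K'-1}\le\frac{K-2}{K-1}$, and (12) finishes the proof. ∎

**Proof of Theorem 2.** The first bound follows from Lemmas 2 and 5, since $\|\nabla F(\theta_t)\|=O(1/t)$ outside $\mathcal E$.

For the second, case (a) gives $\min_{1\le t\le T}\|\nabla F(\theta_t)\|\le C/T$ and $\inf_tc(\theta_t)>0$, which is enough by Lemma 2.

In case (b), for each fixed $\rho\in(0,1)$, the sum of $\|e_t\|^2/t$ over $(1-\rho)T\le t\le T$ tends to zero. So the smallest $\|e_t\|$ in this window tends to zero. Letting $\rho\downarrow0$ gives
$$\eta\|\nabla F(\theta_{\hat t_T})\|\le(1+o(1))\|w\|/T.$$
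No iterate is stationary, so $\hat t_T\to\infty$. Theorem 1 also gives
$$\|w+e_t\|^2\ge\|w\|^2+\tfrac12\|e_t\|^2-o(1).$$
Since $\hat t_T\le T$, comparing these bounds shows that $\hat t_T/T\to1$ and $e_{\hat t_T}\to0$. Thus $\hat t_T\notin\mathcal E$ for large $T$, and the first bound applies. The bound on $T_\epsilon$ follows. ∎

### A.4 Proofs for Section 4

**Proof of Theorem 3.** Until Step 5, constants depend only on $K,N,k,I$. In particular, they do not depend on $\delta\le1$, $\eta$ or $\theta_0$.

For agent $i$, let $x_i$ be the probability of action $2$ and $B_i$ the total probability of actions $3,4,\dots$. Let $k_i$ be the number of the latter actions, so $k_0=K-2$, $k_1=k$, and $k_i=0$ otherwise. With $X=\prod_{i=1}^Nx_i$ and $Y=\prod_{i\in I}x_i$,
$$\Phi=-B_0-B_1-\tfrac12(1+x_0)X+\chi,\qquad\chi:=\delta x_0Y.$$
Define
$$G_0=\tfrac12x_0X,\qquad G_i=\tfrac12(1+x_0)X\quad(i\ge1),\qquad\chi_i=\chi\,\mathbf 1\{i\in I\cup\{0\}\},$$
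and let $W_i=B_i+G_i-\chi_i$. Since $G_i\le x_i$, we have $B_i+G_i\le1$ and $|W_i|\le1$. Omitting the agent and time indices, Update 1 reads
$$\Delta\theta(1)=\eta\pi(1)W,\qquad\Delta\theta(2)=\eta(xW-G+\chi_i),\qquad\Delta\theta(j)=\eta\pi(j)(W-1)\quad(j\ge3).\tag{13}$$

The logits $\theta(j)$, $j\ge3$, never increase. Their pairwise distances do not increase either, since $0\le\eta(1-W)\le2$ and
$$\pi(j)-\pi(j')=(\pi(j)+\pi(j'))\tanh\tfrac12(\theta(j)-\theta(j')).$$
The difference $D=\theta(1)-\theta(2)$ starts nonnegative and obeys
$$\Delta D=\eta\big[(\pi(1)-x)W+G-\chi_i\big].\tag{14}$$

**Step 1: action 1 takes the lead.** Let $t_0=\lceil1/\eta\rceil$. Each logit moves by at most $2\eta$ per step, so up to time $t_0$ all logits lie in $[-5,5]$. During this period every $G_i\ge2c_0$, for a constant $c_0\in(0,1)$. Take $\delta\le c_0$. Induction in (14) gives $\Delta D\ge\eta c_0$ for $t<t_0$. So $D\ge c_0$ at time $t_0$, for every agent.

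We now prove by induction on $T$ that
$$\eta\sum_{t<T}\chi(t)\le c_0/4.\tag{15}$$
This is trivial for $T=0$. In Steps 2–4, assume (15) and consider times $t\le T$.

**Step 2: the logits up to bounded errors.** While $D\ge0$, (14) gives
$$\Delta D\ge\eta(\pi(1)-x)(B+G)-2\eta\chi.$$
By (15) and induction, $D\ge c_0/2$ for $t\ge t_0$. Also
$$\Delta\theta(1)\ge\eta\pi(1)(B+G)-\eta\chi,$$
so $\theta(1)\ge-2$, while $\theta(j)\le1$ for $j\ge3$. It follows that $\pi(1)\ge c$ throughout, and $\pi(1)-x\ge c$ for $t\ge t_0$.

For each agent, put
$$s(t)=\eta\sum_{t'<t}G(t'),\qquad m(t)=\eta\sum_{t'<t}B(t'),\qquad Z=s+m.$$
We have $Z\le2$ up to time $t_0$. The two increment bounds above therefore give $\theta(1)-\theta(a)\ge cZ-C$ for every $a\neq1$. Hence $1-\pi(1)\le Ce^{-cZ}$. Since $0\le\Delta Z\le1$,
$$\sum_{t<T}(1-\pi(1))\,\Delta Z\le C.$$

Up to errors of size $O((1-\pi(1))\Delta Z+\eta\chi)$, the increments of $\theta(1)$, $\theta(2)$ and $\sum_{j\ge3}\theta(j)$ in (13) are $\Delta Z$, $-\Delta s$ and $-\Delta m$. Summing them gives, for agent $i$,
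$$\theta(1)=s_i+m_i+O(1),\qquad\theta(2)=-s_i+O(1),\qquad\theta(j)=-m_i/k_i+O(1)\quad(j\ge3).$$
Consequently,
$$x_i\asymp e^{-2s_i-m_i}\quad(0\le i\le N),\qquad B_i\asymp e^{-s_i-(1+1/k_i)m_i}\quad(i=0,1).\tag{16}$$

**Step 3: agents $1,\dots,N$.** These agents share the same $s_i$, which we call $s$, and $m_i=0$ for $i\ge2$. Thus $G_1\asymp X\asymp e^{-2Ns-m_1}$.

Let $\zeta=m_1/k-(2N-1)s$. By (16), $G_1/B_1\asymp e^\zeta$, and
$$\Delta\zeta=\eta B_1\Big(\frac1k-(2N-1)\frac{G_1}{B_1}\Big).$$
This increment is bounded, negative when $\zeta>C$, and positive when $\zeta<-C$. Since $\zeta$ starts at zero, it stays bounded. Hence $X\asymp e^{-\Lambda s}$ and $\Delta s\asymp\eta e^{-\Lambda s}$.

As $\Delta s\le1$, it follows that $\Delta e^{\Lambda s}\asymp\eta$. With $\tau=1+\eta t$, we obtain
$$e^{\Lambda s}\asymp\tau,\qquad x_i\asymp\tau^{-\alpha_i}\quad(i\ge1),\qquad X\asymp\tau^{-1},\qquad Y\asymp\tau^{-\alpha}.\tag{17}$$

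**Step 4: agent 0.** Let $Q=s_0+\frac{K-1}{K-2}m_0$. By (16), $\Delta Q\ge\eta B_0\ge c\eta e^{-Q}$. So $\Delta e^Q\ge c\eta$ and $e^Q\ge c\tau$. Since $2s_0+m_0\ge\frac{K-2}{K-1}Q$,
$$x_0\le C\tau^{-\frac{K-2}{K-1}},\qquad\chi\le C\delta\,\tau^{-\alpha-\frac{K-2}{K-1}}.$$
Because $\alpha>\frac1{K-1}$, the last exponent is below $-1$. Therefore $\eta\sum_{t\le T}\chi(t)\le C\delta$, with $C$ independent of $T,\eta,\delta$. Fix $\delta\le c_0$ with $C\delta\le c_0/4$. Then (15) holds for $T+1$, and so all the estimates hold for every $t$.

**Step 5: the Nash gap.** By switching to action $2$, agent $0$ gains
$$(1-x_0)\Big(\delta Y-\frac X2\Big)+B_0.$$
We have $1-x_0\ge c$ and $\alpha<1$. By (17), this gain is at least $c\delta\tau^{-\alpha}$ for large $t$. At every time the gap is also at least $B_0>0$, since agent $0$ can move the mass of actions $3,\dots,K$ to action $1$. Adjusting the constant gives the claim for all $t\ge1$. ∎

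**Proof of Corollary 1.** Theorem 3 gives $T_\epsilon=\Omega(\epsilon^{-1/\alpha})$, so it remains to choose the parameters. For part 1 there are three cases.

- If $K\ge4$, take $k=1$, $N\ge6$ and $I=\{2,\dots,j+1\}$, where $j$ is the least integer with $\frac{2j}{4N-1}>\frac1{K-1}$. Then $j\le N-1$, and $\alpha=\frac{2j}{4N-1}\to\frac1{K-1}$ as $N\to\infty$.
- If $K=3$, take $k=1$ and $I=\{1\}$. Then $\alpha=\frac{2N+1}{4N-1}$ decreases to $\frac12$.
- If $K=2$, take one agent and a bandit with rewards $0$ and $1$. For $\eta\in(0,1]$, its suboptimality is at least $1/(6t)$ for large $t$ (Mei et al., 2020, Theorem 9), and it is positive for all $t$.

For part 2, take $N=2$, $I=\{2\}$ and $k=\lfloor(2K-7)/3\rfloor$. Then $1\le k\le K-2$ and $1/\alpha=(3k+4)/2\in[K-\frac52,\,K-\frac32]$. ∎

**Proof of Proposition 1.** By Theorem 2, every limit point of $(\pi_t)_{t\notin\mathcal E}$ is a Nash equilibrium. Suppose $c(\theta_t)\to0$ along a subsequence outside $\mathcal E$. Passing to a further subsequence, $\pi_t\to\pi$, and a fixed pair $(b,a)$ has $A^{\pi_t}(b,a)>0$ and $\pi_t(a|b)\to0$. Then $\pi(a|b)=0$ and $A^\pi(b,a)\ge0$, contradicting quasi-strictness.

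So $\inf_{t\notin\mathcal E}c(\theta_t)>0$. Using this bound in place of Lemma 5 in the proof of Theorem 2 gives the three claims. ∎
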